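# Mean Curvature Suffices: Sharp Rates for Curvature Regularization in Missing Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CURE model of Dong, Ju, Lu and Shi recovers missing data by penalizing the volume and the squared mean curvature of the unknown data manifold. This energy does not control the reach, the second fundamental form or the topology. We determine, up to factors $n^{o(1)}$, what it guarantees when $n$ points are sampled from a $k$-dimensional manifold in $\mathbb R^d$. For $k=2$, *every* surface of bounded CURE energy through the samples recovers the true surface with mean error $1/n$, which is minimax optimal. For $k\ge3$, CURE interpolation collapses. Weighting the curvature at the samples, in the spirit of WeCURE, repairs it, with sharp worst-case rate $n^{-1/(k-1)}$. In every dimension, the manifold and the missing coordinates of a new point can be recovered in probability at the optimal rate $n^{-2/k}$. With a volume bound alone, the rate depends on the ambient dimension. The main tool is a uniform approximation theorem, of almost second order, for manifolds with integrable mean curvature and arbitrarily close sheets.

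## 1. Introduction

Suppose that data lie on an unknown $k$-dimensional manifold $\mathcal M\subset\mathbb R^d$, of which we have seen $n$ points. We would like to reconstruct the rest of $\mathcal M$, or to complete a new point from some of its coordinates. Neither is possible without a prior on $\mathcal M$.

The low dimensional manifold model (LDMM) [20] uses the Dirichlet energy of the coordinate functions, which equals $k/2$ times the volume. Dong, Ju, Lu and Shi [13] argued that this prior is too weak, and added the squared Laplacian of the coordinates, which is the squared mean curvature. Their model CURE and its weighted form WeCURE perform well in experiments. Their analysis, however, concerns functions on a fixed flat domain. It leaves open whether the curvature term helps to recover an unknown manifold. They also ask how other curvatures would compare with the mean curvature.

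### 1.1. Regularization by Mean Curvature

There is a reason for doubt. Two nearby sheets can be joined by arbitrarily many catenoidal necks at bounded cost in mean curvature [7]. A manifold of bounded CURE energy can therefore be complicated at every scale, including the scale of the sample spacing.

We show that the prior is nevertheless as informative as a bound on the whole second fundamental form. The table lists the errors, up to factors $n^{o(1)}$. For $k\geq3$ the upper bounds exclude an arbitrarily small fixed fraction of the manifold.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| Any method, volume bound only | at least $n^{-1/d}$ | at least $n^{-1/d}$ |
| Best method, CURE bound | $n^{-1}$ | $n^{-2/k}$ |
| Interpolants of bounded CURE energy | $n^{-1}$ | can collapse to the samples |
| Worst interpolant of bounded WeCURE energy | $n^{-1}$ | $n^{-1/(k-1)}$ |

The rate $n^{-2/k}$ is also optimal for predicting missing coordinates. Replacing the mean curvature by the second fundamental form, even with a pointwise bound, does not improve this exponent.

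### 1.2. Other Related Works

Continuum limits of graph Laplacian and higher order regularizers are studied in [9, 22, 26], on a fixed domain. For unknown manifolds, the rate $n^{-2/k}$ is known in Hausdorff distance under a lower bound on the reach [14, 2]. The work [1] allows intersecting $C^2$ manifolds, and [5] obtains varifold estimates for piecewise $C^{1,a}$ sets whose singular set is assumed small. These results assume quantitative local smoothness, which the CURE energy does not provide. Reconstruction by flats is studied in [10]. Local low-rank models are used in [16], and [8] proves an inpainting guarantee under a low-rank hypothesis. Theorem 5.1 below derives a local low-rank structure from the CURE energy.

On the geometric side, Allard's theorem [3] treats a single sheet. For arbitrary multiplicity, Schätzle [21] and Menne [18] established second order structure at almost every point, below a scale that depends on the point and the manifold. Recovery needs an estimate at a prescribed scale that is uniform over the class.

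We borrow several ideas: excess decay [3], pruning and clustering of planes [12], truncation estimates for measure data [4], the computation behind Kiselman's minimum principle [15], and the counting of bad scales of Cheeger and Naber [11]. Our example with necks follows Brakke [7].

### 1.3. Organization of the Paper

Section 2 sets up the model. Sections 3 and 4 state the recovery theorems, and Section 5 states the geometric results behind them. Section 6 concludes. All proofs are in the appendices.

## 2. Curvature Regularization: Model and Setting

### 2.1. CURE and WeCURE

Fix $2\le k<d$ and $\lambda>0$. A *manifold* is a smooth compact $k$-manifold without boundary, immersed in $\mathbb R^d$. It may be disconnected and may intersect itself. Its volume measure is $\mu$. We identify subsets of $\mathbb R^d$ with their preimages, so sheets are counted with multiplicity.

Let $P$ be the tangent projection, $\perp$ the normal component, $D$ the ambient derivative, $\nabla=PD$, and $H=\Delta_{\mathcal M}z$ the mean curvature vector. Matrices carry the Frobenius norm, and $\omega_k$ is the volume of the unit $k$-ball. Summing the energy of [13] over the coordinate functions gives
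$$\mathrm{CURE}(\mathcal M)=\frac k2\,\mu(\mathcal M)+\frac\lambda2\int|H|^2\,d\mu .$$

An *interpolant* of $X_1,\dots,X_n$ is a manifold containing these points. Following [23], WeCURE gives the observed points the same total weight as the whole point cloud. We use a continuum counterpart that needs no bandwidth:
$$\mathrm{WeCURE}(\mathcal M)=\mathrm{CURE}(\mathcal M)+\frac{\lambda}{2n}\sum_{i=1}^nH^\sharp(X_i)^2,\qquad H^\sharp(p)=\sup_{s>0}\frac{\int_{B(p,s)}|H|\,d\mu}{\mu(B(p,s))}.$$

### 2.2. The Sampling Model

Let $\mathcal P(\Lambda)$ consist of the pairs $(\mathcal M,\rho)$ such that $\mathcal M\subset B(0,\Lambda)$, $\mathrm{CURE}(\mathcal M)\le\Lambda$, and $\rho$ is a probability density with $\Lambda^{-1}\le\rho\le\Lambda$. The samples $X_i$ are independent with law $\rho\mu$. For $\Theta\ge1$ put
$$\mathcal M_\Theta=\{p\in\mathcal M:\ \mu(B(p,s))\le\Theta s^k\text{ for all }s>0\}.$$
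Constants $C,c>0$ may depend on the fixed parameters, but never on $n$ or $(\mathcal M,\rho)$.

**Lemma 2.1.** *We have $\int (H^\sharp)^2d\mu\le C\int|H|^2d\mu$. If $H^\sharp(p)\le K$, then $p\in\mathcal M_\Theta$ for $\Theta\ge3K^k\mu(\mathcal M)$. Hence $\mu(\mathcal M\setminus\mathcal M_\Theta)\le C\Theta^{-2/k}$ on $\mathcal P(\Lambda)$, with $C$ independent of $\Theta$. If $k=2$, then $\mathcal M_\Theta=\mathcal M$ for $\Theta\ge C\int|H|^2d\mu$.*

Thus a bound on the mean error over $\mathcal M_\Theta$ gives a bound in probability on the whole class. For $k=2$ it bounds the full mean error.

Our algorithms use the parameters
$$r=n^{-1/k}\log n,\qquad c_1=\tfrac12\omega_k16^{-k},\qquad n_1=\frac{c_1nr^k}{4\Lambda},\qquad \Theta_1=2^{k+4}\Lambda^2\Theta .$$
Write $\#V$ for the number of samples in $V$. Let $\mathcal A$ be the set of lattice points $a\in\frac{r}{20\sqrt d}\mathbb Z^d$ with $\#B(a,r/8)\ge n_1$ and $\#B(a,s)\le2^{k+2}\Lambda\Theta ns^k$ for all $s\ge r$. A *plane* $\pi$ is an affine $k$-plane, and $d_\pi$ is the distance to it.

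## 3. CURE for Manifold Recovery

The first theorem requires only an energy bound on the interpolant. Minimality is not needed.

**Theorem 3.1.** *Let $(\mathcal M,\rho)\in\mathcal P(\Lambda)$ and $\Lambda',\eta,\varepsilon>0$. For all large $n$, uniformly over the class, the following hold with probability at least $1-n^{-2}$.*

*(a) If $k=2$, every interpolant $\widehat{\mathcal M}$ with $\mathrm{CURE}(\widehat{\mathcal M})\le\Lambda'$ satisfies*
$$\int_{\mathcal M}\operatorname{dist}(z,\widehat{\mathcal M})\,d\mu\le Cn^{-1+\eta}.$$

*(b) For every $k\ge2$, every interpolant with $\mathrm{WeCURE}(\widehat{\mathcal M})\le\Lambda'$ satisfies*
$$\mu\{z:\operatorname{dist}(z,\widehat{\mathcal M})>n^{-\frac1{k-1}+\eta}\}\le\varepsilon .$$

The true manifold is an interpolant, and its expected WeCURE energy is bounded by Lemma 2.1. So (a) applies to all near-minimizers of CURE, and (b) applies to those of WeCURE outside a further event of probability $C/\Lambda'$.

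For $k\ge3$ the weighted term cannot be dropped. Spheres of radius $s$ through the samples have total CURE energy $O(ns^{k-2})$, which tends to zero as they shrink. The exponent in (b) cannot be improved either.

**Theorem 3.2.** *Let $k\ge3$ and let $\Lambda$ be large. There is $(\mathcal M,\rho)\in\mathcal P(\Lambda)$ with the following property. For every $\eta>0$ there is $\Lambda'$ such that, with probability tending to one, some interpolant with $\mathrm{WeCURE}(\widehat{\mathcal M})\le\Lambda'$ satisfies $\mu\{\operatorname{dist}(\cdot,\widehat{\mathcal M})\ge n^{-\frac1{k-1}-\eta}\}\ge c$.*

To discuss optimality among all methods we must exclude outputs that fill space. Call a set *$A$-small* if it can be covered by $At^{-k}$ balls of radius $t$, for every $t\le n^{-1/k}$. The surfaces in Theorem 3.1(a) are $A$-small for a fixed $A$ (Appendix A.1).

> **Algorithm 1 (manifold recovery).**
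> **Require:** samples $X_1,\dots,X_n$, and $N=N(k,d,\Theta_1)$ from Theorem 5.1.
> **Ensure:** a set $\Sigma$.
> 1. For each $a\in\mathcal A$, choose a union $S_a$ of $N$ planes minimizing $\sum_{X_i\in B(a,r)}\operatorname{dist}(X_i,S_a)$.
> 2. Let $\Sigma$ be the union of the samples and the sets $S_a\cap B(a,r)$.

**Theorem 3.3.** *(a) The output of Algorithm 1 is $A$-small with $A$ independent of $n$. For every $\eta>0$,*
$$\sup_{\mathcal P(\Lambda)}\mathbb E\int_{\mathcal M_\Theta}\operatorname{dist}(z,\Sigma)\,d\mu\le Cn^{-2/k+\eta}.$$

*(b) Let $\Lambda,\Theta$ be large and fix $A$. For large $n$, this supremum is at least $cn^{-2/k}$ for every estimator with $A$-small output, even over embedded manifolds with uniformly bounded second fundamental form. If the class is defined with $\lambda=0$, it is at least $cn^{-1/d}$.*

## 4. CURE for Missing Coordinates

Write $z=(z',z'')$ with $z'\in\mathbb R^{d'}$ and $k<d'<d$. The samples are fully observed, and we must predict $z''$ from $z'$ at a new point. Let $\mathcal P'(\Lambda)\subset\mathcal P(\Lambda)$ be the subclass in which $\mathcal M$ lies in the graph of a $\Lambda$-Lipschitz map $u:\mathbb R^{d'}\to\mathbb R^{d-d'}$.

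> **Algorithm 2 (missing coordinates).**
> **Require:** samples $X_1,\dots,X_n$, and a large constant $K=K(k,d,\Lambda,\Theta)$.
> **Ensure:** a predictor $\hat u$.
> 1. For a plane $\sigma$ and $h\ge0$, call $(\sigma,h)$ *populated at $a$* if $\#(B(a,r/8)\cap\{d_\sigma\le h\})\ge n_1$.
> 2. Among $\Lambda$-Lipschitz maps $v$ with $v(X_i')=X_i''$ for all $i$, let $\hat u$ minimize
> $$J(v)=\sum_{a\in\mathcal A}\ \sup_{(\sigma,h)\text{ populated at }a}\ \int_{\sigma\cap B(a,r/8)}\big(|v(\xi')-\xi''|-Kh\big)_+\,d\xi .$$

A minimizer exists by the Arzelà–Ascoli theorem.

**Theorem 4.1.** *For every $\eta>0$,*
$$\sup_{\mathcal P'(\Lambda)}\mathbb E\int_{\mathcal M_\Theta}|\hat u(z')-z''|\,d\mu\le Cn^{-2/k+\eta}.$$
*For large $\Lambda,\Theta,n$, this supremum is at least $cn^{-2/k}$ for every predictor, even over manifolds with uniformly bounded second fundamental form. If $\lambda=0$, it is at least $cn^{-1/d'}$.*

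## 5. Asymptotic Analysis

For a plane $\pi$, let $P_\pi$ be the projection onto its direction and let $n_\pi(z)=z-\operatorname{proj}_\pi z$. Given $N$, choose $c_N\in(0,1]$ so that any $N^2$ vectors $w\in\mathbb R^d$ admit an orthonormal basis whose elements $v$ all satisfy $|v\cdot w|\ge c_N|w|$. A random basis works when $c_N$ is small. Put $L=100/c_N$.

A nonempty family $S$ of at most $N$ planes is *admissible in $B(a,r)$* if
$$d_\pi(a)\le2r,\qquad |n_\pi(a)-n_{\pi'}(a)|\ge Lr|P_\pi-P_{\pi'}|\qquad(\pi,\pi'\in S).\tag{5.1}$$
The planes may be arbitrarily close, but do not cross near the ball. With $\delta_S=\min_{\pi\in S}d_\pi$, define
$$\alpha(a,r)=r^{1-k}\int_{B(a,r)}|H|\,d\mu,\qquad e(a,r)=\alpha(a,r)+\inf_{S\text{ admissible}}r^{-k-1}\int_{B(a,r)}\delta_S\,d\mu .$$
Taking one plane through $a$ shows that $e(a,r)\le\alpha(a,r)+r^{-k}\mu(B(a,r))$.

**Theorem 5.1 (approximation by planes).** *For every $\Theta$ there is $N=N(k,d,\Theta)$ with the following property. Let $0<r\le1$, and let $\mathcal B\subset\mathbb R^d$ be a finite $r$-separated set with $\mu(B(a,s))\le\Theta s^k$ for all $a\in\mathcal B$ and $s\ge r$. Then, for every $\eta>0$,*
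$$\sum_{a\in\mathcal B}r^ke(a,r)\le C(k,d,\Theta,\eta)\Big(\mu(\mathcal M)+\int|H|\,d\mu\Big)\,r^{1-\eta}.$$

In other words, $N$ planes per ball approximate $\mathcal M$ with total $L^1$ error $r^{2-\eta}$. A round sphere already has error of order $r^2$. The theorem follows by iterating a decay estimate.

**Theorem 5.2 (decay on average).** *There are $N$, $C$ and $0<\theta_0<c_*<1/2$, depending only on $k,d,\Theta$, such that for each $0<\theta<\theta_0$ there is $E_0=E_0(k,d,\Theta,\theta)>0$ with the following property. Suppose $\mu(B(a,s))\le\Theta s^k$ for $c_*r\le s\le r$, and $e(a,r)\le E_0$. Then every $c_*\theta r$-separated set $\mathcal B\subset B(a,c_*r)$ satisfies*
$$\sum_{b\in\mathcal B}\theta^ke(b,\theta r)\le C\theta\log(1/\theta)\,e(a,r).$$

The idea is as follows. Individual sheets need not be nearly harmonic, because necks pull on them. But necks only pull sheets together, so the sum of the $q$ highest sheets is subharmonic up to a controlled measure. Each sheet is a difference of two such sums. Its Laplacian is therefore bounded in $L^1$, which gives affine approximation of second order up to a logarithm. Since actual sheets need not exist, we use quantiles of the local distribution of heights in their place.

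## 6. Conclusion and Future Work

Adding mean curvature to volume changes the recovery exponent from at most $1/d$ to $2/k$. For surfaces, CURE interpolation attains this exponent. In higher dimensions it needs a weight at the samples, and the exponent guaranteed by an energy bound is then exactly $1/(k-1)$.

These results concern the continuum energy and noiseless, fully observed samples. They do not analyze the discrete inpainting iteration of [13], and Algorithms 1 and 2 are not designed for speed. It remains open whether $n^\eta$ can be replaced by a logarithm, and what the optimal mean error over all of $\mathcal M$ is when $k\ge3$.

## Appendix A. Preliminaries

Integrals are taken against $\mu$, except those over subsets of planes. We write $B_s=B(0,s)$ and $\langle x\rangle=\min(1,x_+)$.

### A.1. First Variation

For Lipschitz $V$ and $f$, the first variation formula and the Michael–Simon inequality [19] state that
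$$\int\operatorname{div}_{\mathcal M}V=-\int H\cdot V,\qquad\|f\|_{L^{k/(k-1)}}\le C\int(|\nabla f|+|fH|).\tag{A.1}$$
Radial test fields give the monotonicity identity [24, §§17–18]. For $a\in\mathbb R^d$ and $0<s'<s$,
$$\Big[t^{-k}\!\int_{B(a,t)}\!f\Big]_{t=s'}^{t=s}=\int_{B(a,s)\setminus B(a,s')}\!f\,\frac{|(z-a)^\perp|^2}{|z-a|^{k+2}}+\int_{s'}^s\!\int_{B(a,t)}\!\frac{(z-a)\cdot(\nabla f+fH)}{t^{k+1}}\,d\mu\,dt.\tag{A.2}$$
Put $I_s\psi(a)=\int_0^st^{-k}\int_{B(a,t)}\psi\,d\mu\,dt$. For $p\in\mathcal M$ and $0\le f\le1$, letting $s'\to0$ gives
$$\omega_kf(p)\le s^{-k}\int_{B(p,s)}f+I_s|\nabla f|(p)+I_s|H|(p).\tag{A.3}$$

If $k=2$, the last term may be replaced by $\int_{B(p,s)}|H|^2$. Indeed, $H$ is normal, so its contribution to (A.2) is at most $\frac12\int f|H||(z-p)^\perp||z-p|^{-2}$, and Young's inequality applies. In particular, each ball $B(p,s)$ centered on a surface has area at least $\omega_2s^2/2$ or carries $\int|H|^2\ge\omega_2/2$. By packing, surfaces of bounded CURE energy are $A$-small.

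*Proof of Lemma 2.1.* The first claim is the maximal theorem for Radon measures [17, Theorem 2.19]. If $H^\sharp(p)\le K$, then (A.2) shows that $\exp(Ks)s^{-k}\mu(B(p,s))$ is nondecreasing. Comparison with $s=1/K$ gives the second claim, and Chebyshev's inequality gives the third. The last claim is Simon's area bound [25, §1]. ∎

### A.2. Estimates near a Union of Planes

Throughout this subsection we assume:

**(H)** $S$ is admissible in $B_1$, $\ \mu(B_1)\le\Theta$, and $\int_{B_1}(\delta+|H|)\le E$, where $\delta=\delta_S$ and $E>0$.

Constants depend on $k,d,\Theta,N$. Let $\pi(z)\in S$ be a plane nearest to $z$, and let $\tau_S=|P-P_{\pi(z)}|$. Put $\mathsf D(\pi,\pi')=|n_\pi(0)-n_{\pi'}(0)|$. By (5.1), on $B_1$ we have $\delta\le3$ and
$$\tfrac12\mathsf D\le|n_\pi-n_{\pi'}|\le2\mathsf D,\qquad|P_\pi-P_{\pi'}|\le\mathsf D/L,\qquad|\nabla d_\pi|\le|P-P_\pi|\le\tau_S+d_\pi.\tag{A.4}$$
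Also $|\nabla\delta|\le\tau_S$ almost everywhere.

Fix an orthonormal basis as in Section 5 for the vectors $n_\pi(0)-n_{\pi'}(0)$, and let $v$ be one of its elements. Number the planes of $S$, or of a subfamily, so that the affine functions $\ell_j=v\cdot n_{\pi_j}$ satisfy $\ell_1(0)>\dots>\ell_m(0)$. By the choice of $L$,
$$|D(\ell_i-\ell_j)|\le|\ell_i(0)-\ell_j(0)|/100 .$$
Thus, on $B_1$, $\ell_j-\ell_{j+1}$ is within one percent of $g_j=\ell_j(0)-\ell_{j+1}(0)$. Define
$$\ell_*=\min_j|\ell_j|,\qquad\zeta_0=1,\quad\zeta_j=\langle3\ell_j/g_j-1\rangle\ \ (0<j<m),\quad\zeta_m=0,\qquad W_j=\{0<\zeta_j<1\}.$$
It follows that, on $B_1$,
$$\zeta_{j-1}\ge\zeta_j,\qquad|\ell_j|\le3\ell_*\text{ where }\zeta_{j-1}>\zeta_j,\qquad\ell_*\ge0.3g_j\text{ on }W_j,\tag{A.5}$$
$$|D(\ell_i-\ell_j)|\le\delta(z)\quad\text{if }\pi(z)=\pi_i\text{ and }|\ell_j(z)|\le3\delta(z).\tag{A.6}$$

**Lemma A.1.** *We have*
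$$\int_{B_{3/4}\cap\{\delta<t\}}\tau_S^2\le CtE\quad(t>0),\qquad\int_{B_{1/2}\cap\{\delta>t\}}(\delta+\tau_S)\le CE\Big(\frac Et\Big)^{\frac1{2k}}\quad(t\ge E),$$
*and $\int_{B_{1/2}}\tau_S\le CE$.*

*Proof.* Use the notation above for the whole family, so that $\ell_*\le\delta$. Fix $j$ and $0<t\le2g_j/3$, with any $t>0$ allowed if $j=m$. Let $\Psi(x)=\int_0^x\langle y\rangle dy$ and
$$Z=\langle\ell_j/t\rangle D\ell_j+\sum_{j\le i<m}\zeta_iD(\ell_{i+1}-\ell_i),\qquad G=t\Psi(\ell_j/t)+\frac t2\zeta_j+\sum_{j\le i<m}\zeta_i(\ell_{i+1}-\ell_i).$$
Where $\zeta_j=0$, we have $0\le G\le(\ell_j)_+$. On $W_j$, we have $|G|\le Cg_j$. Where $\zeta_j=1$, we have $G=\sum_{i>j}(\zeta_{i-1}-\zeta_i)\ell_i$. Hence $|G|\le C\delta$ by (A.5). Moreover $|Z|\le C$, and differentiation gives
$$|\nabla G-PZ|+\big|\operatorname{div}_{\mathcal M}Z-t^{-1}1_{\{0<\ell_j<t\}}|\nabla\ell_j|^2\big|\le C\sum_i1_{W_i}|\nabla\ell_i| .$$

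Let $\chi$ be a smooth cutoff supported in $B_1$ and equal to $1$ on $B_{3/4}$. The field $\chi^2Z-G\,D(\chi^2)$ has tangential divergence
$$\chi^2\operatorname{div}_{\mathcal M}Z+(PZ-\nabla G)\cdot D(\chi^2)-G\operatorname{tr}(PD^2(\chi^2)).$$
So (A.1) yields
$$t^{-1}\int_{\{0<\ell_j<t\}}\chi^2|\nabla\ell_j|^2\le CE+C\sum_i\int_{W_i}\chi|\nabla\ell_i|.$$
Let $F$ be the largest left side with $j<m$ and $t=2g_j/3$, or $F=0$ if $m=1$. Since $g_i\mu(W_i\cap B_1)\le CE$, the last sum is at most $C\sqrt{EF}$. Therefore $F\le CE$, and every left side is at most $CE$. Replacing $v$ by $-v$ gives the same bound below each plane.

At a point with $\delta<t$, an index $j$ minimizing $|\ell_j|$ has $|\ell_j|<t$, and $|\ell_j|$ is less than two thirds of the adjacent gap on that side. Also $\nabla\ell_j=0$ almost everywhere on $\{\ell_j=0\}$. Using (A.6) and $\int_{B_1\cap\{\delta<t\}}\delta^2\le tE$, we obtain
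$$\int_{\{\delta<t\}}\chi^2|PP_{\pi(z)}^\perp v|^2\le CtE.$$
Summing over the basis proves the first estimate, because $\tau_S^2=2\sum_v|PP^\perp_{\pi(z)}v|^2$.

Next apply the Michael–Simon inequality to $\chi_1\min((\delta-t)_+,t)$, where $\chi_1$ cuts off between $B_{1/2}$ and $B_{3/4}$. Its right side is at most $C(tE\cdot E/t)^{1/2}+CE$. Hence
$$\mu(B_{1/2}\cap\{\delta>2t\})\le C(E/t)^{k/(k-1)}.$$
The other two estimates follow from Cauchy–Schwarz on $\{\delta\le E\}$ and on the dyadic level sets of $\delta$. ∎

**Lemma A.2.** *There is a set $Y$ with $\mu(Y)\le CE$ such that the restriction $\mu'$ of $\mu$ to $B_{3/4}\setminus Y$ satisfies $\mu'(B(z,s))\le C(k)\Theta s^k$ for all $z,s$. For $s\le1/4$ and $\psi\ge0$,*
$$\mu(B_{1/4}\cap\{I_s\psi>\omega_k/2\})\le Cs\int_{B_{1/2}}\psi+CE.\tag{A.7}$$

*Proof.* Let $Y$ consist of the $p\in\mathcal M\cap B_{3/4}$ with $\int_{B(p,s)}|H|>\mu(B(p,s))$ for some $s\le1/4$. The Besicovitch covering theorem bounds $\mu(Y)$. At the other points $\exp(s)s^{-k}\mu(B(p,s))$ is nondecreasing for $s\le1/4$, which gives the growth bound. Then Fubini's theorem gives $\int_{B_{1/4}}I_s\psi\,d\mu'\le Cs\int_{B_{1/2}}\psi$. ∎

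**Lemma A.3.** *For $\pi\in S$ and $t>0$ there is a $t^{-1}$-Lipschitz function $f_{\pi,t}$ with values in $[0,1]$, equal to $1$ on $\{d_\pi\le t\}$ and to $0$ on $\{d_\pi\ge Ct\}$, such that*
$$\int_{B_{1/2}}\big(|\nabla f_{\pi,t}|+|\nabla f_{\pi,t}|^2\big)\le CE/t.$$

*Proof.* Choose $t'\in[t,20^Nt]$ such that no $\mathsf D(\pi,\pi')$ lies in $(t',20t']$, and put $f_{\pi,t}=\langle5-d_\pi/t'\rangle$. On the transition layer, (A.4) gives $2t'\le\delta\le5t'$ and $|\nabla f_{\pi,t}|\le(\tau_S+3\delta)/t$. Apply Lemma A.1. ∎

In the next two lemmas, $\sigma,\sigma'$ are arbitrary planes and the constants may depend on $c$.

**Lemma A.4.** *If $\mu(B_{1/2}\cap\{d_\sigma\le h\}\cap\{d_{\sigma'}\le h\})\ge c$, then $d_{\sigma'}\le d_\sigma+C(h+E)$ on $B_1$.*

*Proof.* The claim is trivial unless $h+E$ is small. In that case the set has $\mu'$-measure at least $c/2$. The $\varepsilon$-neighborhood of a $(k-1)$-plane has $\mu'$-measure at most $C\varepsilon$. So the set contains the vertices of a uniformly nondegenerate $k$-simplex. Their projections onto $\sigma$ form another such simplex, and $|n_{\sigma'}|\le2h$ at its vertices. Since $n_{\sigma'}$ is affine, $|n_{\sigma'}|\le Ch$ on $\sigma\cap B_3$. ∎

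**Lemma A.5 (few holes).** *If $\mu(B_{1/4}\cap\{d_\sigma\le h\})\ge c$, then*
$$\int_{\sigma\cap B_{1/8}}(\operatorname{dist}(\xi,\mathcal M)-Ch)_+\,d\xi\le CE\log(2+1/E).$$

*Proof.* By Markov's inequality, some $\pi\in S$ is within $2E/c$ of a part of this set of measure at least $c/(2N)$. Let $C(h+E)\le t\le1$. By Lemma A.4, $d_\pi\le t$ on $\sigma\cap B_1$. Put $f=f_{\pi,t}$.

Suppose $\xi\in\sigma\cap B_{1/8}$ and $\operatorname{dist}(\xi,\mathcal M)>Kt$, where $K\ge1$. Then (A.2) gives
$$\frac c{2N}\le\int_{B(\xi,3/8)}f\,\frac{|(z-\xi)^\perp|^2}{|z-\xi|^{k+2}}+I_{3/8}(|\nabla f|+|H|)(\xi).$$
On the support of $f$, both $z$ and $\xi$ are within $Ct$ of $\pi(z)$, by (A.4). Hence $|(z-\xi)^\perp|\le\tau_S|z-\xi|+Ct$. By Lemma A.2, the first integral is at most
$$CK^{-2}+\int_{B_{1/2}\setminus B(\xi,t)}(2f\tau_S^2+1_Y)|z-\xi|^{-k}.$$
Fix $K$ large and integrate over the set of such $\xi$. Its measure is at most $CE\log(2/t)+CE/t\le CE/t$. Integration in $t$ completes the proof. ∎

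Call $(\sigma,h)$ *heavy* if $\mu(B_{1/8}\cap\{d_\sigma\le h\})\ge c_1$.

**Lemma A.6.** *Let $K\geq1$, and let $F\ge0$ be $K$-Lipschitz with $\int_{\sigma\cap B_{1/8}}(F-Kh)_+\le\Phi$ for all heavy $(\sigma,h)$. Then $\mu(B_{1/16}\cap\{F>t\})\le C_K(E+\Phi)/t$ for $0<t\le K$.*

*Proof.* Let $t\le1/32$. By (A.7), outside a set of measure $CE/t$, a point $p\in\mathcal M\cap B_{1/16}$ satisfies $p\notin Y$, $\delta(p)\le t$, and
$$I_{1/16}(|\nabla f_{\pi,t}|+|H|)(p)\le\omega_k/2\qquad\text{for all }\pi\in S.$$
Then $(\pi(p),Ct)$ is heavy by (A.3). If also $F(p)>C_Kt$, then $F-KCt\ge t$ on the disc $\pi(p)\cap B(p,2t)$, whose radius is at least $t$. A maximal $4t$-separated set of such points therefore has at most $C\Phi t^{-k-1}$ elements. By Lemma A.2, the points have measure at most $C\Phi/t$. Rename $C_Kt$ as $t$, and use monotonicity for larger $t$. ∎

**Lemma A.7.** *Let $p\in\mathcal M\cap B_{1/8}$ satisfy $\mu(B(p,s))\le\Theta s^k$ for $s\le1/8$. Suppose that $I_{1/8}|H|(p)\le\omega_k/4$, or that $k=2$ and $\int_{B_1}|H|^2\le\omega_2/4$. Then, with $h=C\big(E\log^2(2+1/E)\big)^{1/(k-1)}$,*
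$$\delta(p)\le h,\qquad\mu(B_{1/4}\cap\{d_{\pi(p)}\le h\})\ge c.$$

*Proof.* If $E>1$, we can take $h\ge3$ and use (A.3) with $f=1$. Otherwise put $t=C_2(E\log^2(2+1/E))^{1/(k-1)}$, so that $t\ge C_2E$.

Let $0\le f\le1$ be $t^{-1}$-Lipschitz, with $f(p)=1$ and $\int_{B_{1/2}}|\nabla f|^2\le CE/t$. Use the Lipschitz bound on radii below $\varepsilon t$ and Cauchy–Schwarz on larger radii:
$$I_{1/8}|\nabla f|(p)\le\Theta\varepsilon+C_\varepsilon(Et^{1-k})^{1/2}\log(2+1/t).$$
For $\varepsilon$ small and then $C_2$ large, this is at most $\omega_k/4$. So (A.3) gives $\int_{B(p,1/8)}f\ge\omega_k8^{-k}/2$.

If $\delta(p)\ge2t$, this applies to $f=\langle\delta/t-1\rangle$, whose integral is at most $E/t\le1/C_2$. That is impossible for large $C_2$. Hence $\delta(p)<2t$, and taking $f=f_{\pi(p),2t}$ gives the second claim. ∎

## Appendix B. Proofs of Theorems 5.2 and 5.1

### B.1. Proof of Theorem 5.2

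After rescaling, it suffices to prove the estimate under (H), for small $E$, with $E$ in place of $e(a,r)$. The number $N$ is fixed in Step 5.

**Step 1. Pruning.** Let $N_0=\lceil2\cdot4^k\Theta/\omega_k\rceil$, and suppose $|S|>N_0$. Put $g_\pi=\min_{\pi'\ne\pi}\mathsf D(\pi,\pi')\le4$. On $B_1\cap\{d_\pi<g_\pi/5\}$ the unique nearest plane is $\pi$. These sets are thus disjoint, and one of them has measure less than $\omega_k4^{-k}/2$.

For that plane take $f=\langle2-10d_\pi/g_\pi\rangle$, so that $|\nabla f|\le10\tau_S/g_\pi$. By (A.3), (A.7) and Lemma A.1,
$$\mu(B_{1/4}\cap\{d_\pi\le g_\pi/10\})\le CE/g_\pi.$$
Deleting $\pi$ increases $\delta$ by at most $2g_\pi$, and only where $\pi$ was nearest. So $\int_{B_{1/4}}\delta$ remains at most $CE$.

To restore admissibility in a ball $B(b,s)$, we discard the planes with $d_\pi(b)>2s$, and take one plane through $b$ if none remains. This *restriction* multiplies $\delta$ by at most $3$ on that ball.

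Restrict to $B_{1/4}$, rescale, and repeat at most $N$ times. With $c_*=4^{-N}/100$, we may thus assume (H) with $|S|\le N_0$ and $\mathcal B\subset B_{1/100}$. This changes $E$ and $\theta$ by bounded factors.

**Step 2. Clusters.** Fix $\theta$ and consider any sequence of such configurations with $E\to0$. We prove the estimate along a subsequence, with a constant $C$ independent of $\theta$ and of the sequence. The existence of $E_0$ then follows by contradiction.

Pass to a subsequence along which $|S|$ is fixed and each ratio $\mathsf D(\pi,\pi')/E$ is either bounded by a constant $K\ge1$ or tends to infinity. This divides $S$ into clusters. Choose $t$ with $t\to0$, $t/E\to\infty$, and $t/\mathsf D(\pi,\pi')\to0$ for planes in different clusters.

Let $s<\min(\theta,1/K)$ be a small fixed number, chosen in Step 6. Constants $C'$ may depend on $K$ and $\theta$, but not on $s$. Terms $o(\cdot)$ may depend on all three.

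Choose a representative $\pi$ of each cluster, and consider one with $d_\pi(0)\le1/20$. Put $\varphi=\langle2-d_\pi/t\rangle$ and $\tau=|P-P_\pi|$. On $B_1\cap\operatorname{supp}\varphi$ the nearest plane belongs to the cluster, so $|d_\pi-\delta|\le2KE$ and $|\tau-\tau_S|\le KE$. Also $|\nabla\varphi|\le\tau/t$, and $\nabla\varphi$ is supported in $\{\delta>t/2\}$. Lemma A.1 gives, for integrals over $B_{1/2}$,
$$\int\varphi\tau\le CKE,\qquad\int|\nabla\varphi|\tau\le CE,\qquad\int(\varphi\tau^2+|\nabla\varphi|+|H|)=o(E/t).\tag{B.1}$$

Let $x=\operatorname{proj}_\pi$, and let $\Omega\subset\pi$ be the closed disc of radius $1/10$ about $x(0)$. Let $\varrho_s$ be a standard $k$-dimensional mollifier of radius $s$, with $\varrho_s\ge cs^{-k}$ up to radius $s/2$. For $\xi\in\Omega$ put $R(z)=\varrho_s(\xi-x(z))$.

For a unit vector $\mathbf e$ parallel to $\pi$, write $\partial_{\mathbf e}$ for differentiation in $\xi$. Every Lipschitz function $F(z)$ satisfies
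$$\partial_{\mathbf e}\int R\varphi F=\int R\varphi\,\mathbf e\cdot\nabla F+o(E/t)\sup_{\operatorname{supp}\varphi}|F|.\tag{B.2}$$
Indeed, $\mathbf e$ and $DR$ are both parallel to $\pi$, so
$$\partial_{\mathbf e}R=-\mathbf e\cdot DR=-\mathbf e\cdot\nabla R+O(\tau^2|DR|).$$
Now apply (A.1) to $R\varphi F\mathbf e$ and use (B.1). The same identity holds with $R$ replaced by its $\xi$-derivatives.

In particular, $m_0(\xi)=\int R\varphi$ has oscillation $o(E/t)$ on $\Omega$. By Lemma A.2 it is eventually at most $C(k)\Theta$. Let $q_*=\min_\Omega m_0$.

**Step 3. Sums of the highest sheets are almost subharmonic.** Fix a basis vector $v$ and put $y=v\cdot n_\pi$, so that $|\nabla y|\le\tau$. Let $\nu_\xi$ be the image of the measure $R\varphi\mu$ under $y$. Let $\nu_\xi^*$ be its nonincreasing quantile function on $(0,m_0(\xi))$. For $0\le q\le q_*$ define
$$T_q(\xi)=\int_0^q\nu^*_\xi(q')\,dq'=\min_{h\in\mathbb R}\Big(qh+\int R\varphi\,(y-h)_+\Big).$$
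Let $\phi$ be smooth and convex, with $\phi(y)=y_+$ for $|y|\ge\theta^2E$. Put
$$\kappa=\theta^2E/t^2,\qquad U(\xi,h)=\int R\varphi\,\phi(y-h)+\frac\kappa2h^2,\qquad\widetilde T_q(\xi)=\min_h\,(qh+U(\xi,h)).$$
Both minima are attained in $|h|\le3t$. Hence
$$|\widetilde T_q-T_q|\le C\theta^2E.\tag{B.3}$$
By the implicit function theorem, $\widetilde T_q$ is smooth, and at the minimizing $h$,
$$\Delta\widetilde T_q=\Delta_\xi U-|\nabla_\xi U_h|^2/U_{hh}.$$

Put $\Gamma=\int R\varphi\phi''|\nabla y|^2$ and $\omega(\xi)=\int R(|\nabla\varphi|\tau+\varphi|H|)$. Apply (B.2) to the derivatives of $R$, with $F=\phi(y-h)=O(t)$. Then integrate by parts, using $\Delta_{\mathcal M}y=H\cdot Dy$ and $0\le\phi'\le1$:
$$\Delta_\xi U=-\int\varphi\phi'\,\nabla R\cdot\nabla y+o(E)\ge\Gamma-\omega-o(E).$$
Next, (B.2) with $F=\phi'(y-h)$ and Cauchy–Schwarz give
$$|\nabla_\xi U_h|\le\Gamma^{1/2}(U_{hh}-\kappa)^{1/2}+o(E/t).$$
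By Cauchy–Schwarz again, $|\nabla_\xi U_h|^2/U_{hh}\le\Gamma+o(E^2/t^2)/\kappa=\Gamma+o(E)$. The terms $\Gamma$ cancel, and we obtain
$$\Delta\widetilde T_q\ge-\omega-o(E),\qquad\int_\Omega\omega\,d\xi\le CE.\tag{B.4}$$

**Step 4. These sums are within $CE$ of affine functions.** The constant here must not depend on $K$. Form $\ell_j,g_j,\zeta_j$ from the planes of the cluster. The affine functions $A_j=y-\ell_j$ increase with $j$ on $B_1$, and satisfy $|A_j|+|DA_j|\le3KE$ there.

Let $m_j(\xi)=\int R\varphi\zeta_j$, with mean $\bar m_j$ on $\Omega$. By (A.5) and (A.6), $|\nabla\ell_j|\le\tau_S+\delta$ on $W_j\cap\operatorname{supp}\varphi$. So (B.2), Lemma A.1 and the Poincaré inequality give, for each gap,
$$g_j\int_\Omega|m_j-\bar m_j|\,d\xi\le CE.$$
Insert the partition of unity $\zeta_{j-1}-\zeta_j$ and sum by parts. For $|h|\le3t$ this gives
$$\Big|\int R\varphi(y-h)_+-\sum_j(\bar m_{j-1}-\bar m_j)(A_j(\xi)-h)_+\Big|\le3\int R\varphi\delta+CKE(s+t)+4t|m_0-\bar m_0|+2\sum_{j}g_j|m_j-\bar m_j|.$$
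The right side is independent of $h$, and its integral over $\Omega$ is at most $CE$.

Add $qh$ to both expressions on the left and minimize in $h$. The first becomes $T_q$. The second becomes a fixed linear combination of the $A_j(\xi)$, because their order and their weights do not depend on $\xi$. Thus $\widetilde T_q$ is within $CE$, in $L^1(\Omega)$, of an affine function of size $CKE$.

Testing (B.4) against a cutoff now gives $\int_{\Omega'}|\Delta\widetilde T_q|\le CE$, where $\Omega'$ is the concentric disc of radius $1/20$.

**Step 5. The new planes.** Let $c_0=c_0(k)$ be the constant of Step 6. For integers $i\geq0$ with $(i+1)c_0\le q_*$, put
$$w_i=(\widetilde T_{(i+1)c_0}-\widetilde T_{ic_0})/c_0 .$$
Since $\widetilde T_q$ is concave in $q$, we have $w_0\ge w_1\ge\cdots$. There are at most $C(k)\Theta$ of these functions.

Let $L'$ be a large multiple of $L$, and take $\theta_0$ so small that $L'\theta\le1/100$. For $b\in\mathcal B$ with $d_\pi(b)\le2\theta$, let $\Omega_b\subset\pi$ be the disc of radius $L'\theta$ about $x(b)$. These discs have bounded overlap. There are affine functions $A_{i,b}$ with
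$$\sum_b\varepsilon_b\le C\theta^2\log(1/\theta)E,\qquad\varepsilon_b=\sum_i\int_{\Omega_b}|w_i-A_{i,b}|\,d\xi.\tag{B.5}$$

To see this, write $w_i$ on $\Omega'$ as the sum of an affine function, a harmonic function of $L^1$ norm at most $CE$, and the Newtonian potential of $1_{\Omega'}\Delta w_i$. Taylor's theorem handles the harmonic part. The fundamental solution has Hessian $O(|\xi|^{-k})$, so discs at distance more than $L'\theta$ from its pole contribute $C\theta^2\log(1/\theta)$ in total. Each of the boundedly many other discs contributes $C\theta^2$ after a constant is subtracted. Integrating against $|\Delta w_i|$ proves (B.5). The $A_{i,b}$ have coefficients at most $C'E$.

For each $b$, retain a maximal subfamily of the $A_{i,b}$ in which every difference $A$ satisfies
$$|A(x(b))|>\tfrac12L'\theta|DA|.\tag{B.6}$$
If $A=A_{i,b}-A_{i',b}$ with $i<i'$, then $\int_{\Omega_b}A_-\le\varepsilon_b$, because $w_i\ge w_{i'}$. If (B.6) fails, this forces $\sup_{\Omega_b}|A|\le C\theta^{-k}\varepsilon_b$. So each discarded function is that close to a retained one.

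By the Cauchy–Binet formula, some $d-k$ basis vectors $v$ give coordinates on $\pi^\perp$ with distortion bounded in terms of $d$. Carry out the construction for each of them, and add up the corresponding $\varepsilon_b$. Replace the cluster by all planes
$$\{z:\ v\cdot n_\pi(z)=A^v(x(z))\text{ for these }v\},$$
where each $A^v$ is a function retained for $v$. If $d_\pi(b)>2\theta$ or $q_*<c_0$, replace the cluster by $\pi$ alone.

Call the resulting family $S_b$. It has at most $N:=N_0\lceil C(k)\Theta\rceil^{d-k}$ planes. This bound does not involve the original $N$ or $L$, so the definition is not circular.

We check that $S_b$ is admissible in $B(b,\theta)$ after restriction. Each new plane is within $C'E$ of its representative, in position and slope. For planes from different clusters, (5.1) follows from (A.4) and $\mathsf D/E\to\infty$. For $\sigma,\sigma'$ from one cluster, let $z$ be the point of $\sigma$ above $x(b)$. Then $|z-b|\le3\theta$, and (B.6) gives $|n_\sigma(z)-n_{\sigma'}(z)|\ge cL'\theta|P_\sigma-P_{\sigma'}|$. Thus (5.1) holds once $cL'\ge L+3$.

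**Step 6. The manifold is close to the new planes.** Let $\psi=\varphi\tau/(\theta^2E)+|\nabla\varphi|+|H|$, so that $\int_{B_{1/2}}\psi\le C'$. Let $Y'$ be the set of points of $B_{1/4}$ that lie in $Y$, or have $\delta>t/2$, or have $I_{s/4}\psi>\omega_k/2$ for some cluster. By (A.7), $\mu(Y')\le C's+o(1)$.

We always have $\delta_{S_b}\le\delta+C'E$, and $\delta/E$ is uniformly integrable by Lemma A.1. We may therefore fix $s$ so small that, eventually,
$$\sum_b\int_{B(b,\theta)\cap Y'}\delta_{S_b}\le\theta^2E.$$

Now let $p\in\mathcal M\cap B(b,\theta)\setminus Y'$, and let $\pi$ represent the cluster of $\pi(p)$. Then $d_\pi(p)\le t$ and $d_\pi(b)\le2\theta$. Apply (A.3), with radius $s/4$, to
$$f=\varphi\,\big(1-|y-y(p)|/(\theta^2E)\big)_+ .$$
We obtain $\int_{B(p,s/4)}f\ge\frac12\omega_k(s/4)^k$. So, for a suitable $c_0(k)$ and every $\xi\in\pi$ within $s/4$ of $x(p)$,
$$\nu_\xi\big([y(p)-\theta^2E,\ y(p)+\theta^2E]\big)\ge3c_0 .$$
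Thus $|\nu^*_\xi-y(p)|\le\theta^2E$ on an interval of length $3c_0$. Since $m_0(\xi)\le q_*+o(1)$, this interval contains some $(ic_0,(i+1)c_0)$ with $(i+1)c_0\le q_*$. By (B.3), $|y(p)-w_i(\xi)|\le C\theta^2E$.

Averaging in $\xi$ gives
$$\min_i|y(p)-A_{i,b}(x(p))|\le C\theta^2E+C'sE+Cs^{-k}\sum_i\int_{|\xi-x(p)|<s/4}|w_i-A_{i,b}|\,d\xi .$$
We also require $C's\le\theta^2$. Integrate in $p$, using the growth bound for $\mu'$ and $t\ll s$. The last term contributes at most $C\varepsilon_b$, and so does passing to the retained functions. Summing over coordinates, clusters and $b$, we get from (B.5)
$$\sum_b\int_{B(b,\theta)}\delta_{S_b}\le C\theta^2\log(1/\theta)E.$$
Restriction costs a factor $3$, and $\sum_b\theta^k\alpha(b,\theta)\le C\theta E$ by bounded overlap. This proves the theorem. ∎

### B.2. Proof of Theorem 5.1

Assume $\eta<1$. Choose $\theta$ so that $C\log(1/\theta)\le\theta^{-\eta}$ for a sufficiently large $C=C(k,d,\Theta)$, and take $E_0$ from Theorem 5.2. Put
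$$\bar e=\min(e,E_0),\qquad r_j=r\theta^{-j},\qquad\mathsf L=\log(1/r),\qquad V=\mu(\mathcal M)+\int|H|.$$
We may assume $r$ is small, since otherwise the trivial bound on $e$ suffices.

If $\alpha(a,s)>1/\mathsf L$ for some $s\in[r,2r]$, then $e(a,r)\le C\mathsf L\,\alpha(a,2r)$. Such points contribute at most $C\mathsf LVr$.

For each remaining $a$, let $J\ge0$ be maximal such that $2r_J\le1$ and $\alpha(a,s)\le1/\mathsf L$ on $[r,2r_J]$. Identity (A.2), with $f=1$ and radii $r$ and $2r_J$, implies
$$\sum_{j=0}^J\beta_j(a)\le C,\qquad\beta_j(a)=r_j^{-k-2}\int_{B(a,2r_j)}|(z-a)^\perp|^2 .$$
For a small $\gamma=\gamma(\theta,E_0)$, the set $T=\{j\le J:\beta_j(a)>\gamma\}$ has at most $C/\gamma$ elements. Sorting the points by $(J,T)$ gives at most $\mathsf L^{C}$ classes. Fix one class $\mathcal C$.

Let $a\in\mathcal C$ and $1\le j\le J$. Let $\mathcal C_a$ be a maximal $c_*r_{j-1}$-separated subset of $\mathcal C\cap B(a,c_*r_j)$. We claim that
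$$\sum_{b\in\mathcal C_a}\theta^k\bar e(b,r_{j-1})\le\bar e(a,r_j)\cdot\begin{cases}\theta^{1-\eta},&j\notin T,\\C(\theta),&j\in T.\end{cases}\tag{B.7}$$
If $e(a,r_j)\le E_0$, this is Theorem 5.2. Otherwise $\bar e(a,r_j)=E_0$, and the case $j\in T$ follows from $|\mathcal C_a|\le C\theta^{-d}$.

Suppose finally that $e(a,r_j)>E_0$ and $j\notin T$, and rescale so that $r_j=1$. We show that $\mathcal C_a$ lies within $\theta$ of a $(k-1)$-plane. If not, it contains points $p_0,\dots,p_k$, each at distance at least $\theta$ from the affine span of its predecessors. Let $\pi$ be the plane through them. Subtracting the vectors $(z-p_i)^\perp$ gives $\int_{B(a,1)}|(p_i-p_0)^\perp|^2\le4\gamma$. Hence
$$\int_{B(a,1)}|P-P_\pi|^2\le C(\theta)\gamma.$$
Since $d_\pi\le|(z-p_0)^\perp|+2|P-P_\pi|$ on this ball, $e(a,r_j)\le C(\theta)\sqrt\gamma+1/\mathsf L\le E_0$, a contradiction. Thus $|\mathcal C_a|\le C\theta^{1-k}$, and (B.7) follows.

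Start from a maximal $c_*r_J$-separated subset of $\mathcal C$. Over this subset,
$$\sum_ar_J^k\,\bar e(a,r_J)\le C\mathsf LVr_J.$$
If $2r_{J+1}>1$, this follows from the trivial bound on $e$. Otherwise the maximality of $J$ gives $\alpha(a,2r_{J+1})\ge c/\mathsf L$, and it follows from bounded overlap.

Now iterate (B.7) down to $j=0$. Every point of $\mathcal C$ occurs in the last generation, because $\mathcal C$ is $r$-separated. Hence
$$\sum_{a\in\mathcal C}r^k\bar e(a,r)\le C\mathsf LVr_J\theta^{J(1-\eta)}\le C\mathsf LVr^{1-\eta}.$$
Here $e(a,r)\le\Theta+1$, so $e\le C\bar e$. Sum over the classes and absorb the powers of $\mathsf L$ by changing $\eta$. ∎

## Appendix C. Proofs of the Recovery Theorems

### C.1. A Common Estimate

We may assume $n$ is large. Consider the intersections of a ball with Boolean combinations of a bounded number of slabs $\{d_\sigma\le h\}$. They are semialgebraic of bounded complexity, so they form a class of finite VC dimension. By the relative VC inequalities [6, Theorem 5.1], with probability at least $1-n^{-2}$ all these sets $V$ satisfy
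$$\frac{n\mu(V)}{2\Lambda}-C\log n\le\#V\le2\Lambda n\mu(V)+C\log n.\tag{C.1}$$
We work on this event. Its complement contributes $O(n^{-2})$ to expected errors. Note that $\log n=o(nr^k)$.

Let $\mathcal A_0$ be the set of lattice points with $\mu(B(a,r/8))\ge c_1r^k$ and $\mu(B(a,s))\le2^k\Theta s^k$ for $s\ge r$. Define $\mathcal A_1$ in the same way, with $c_2=c_1/(16\Lambda^2)$ and $\Theta_1$ in place of $c_1$ and $2^k\Theta$. Both sets are deterministic. By (C.1), $\mathcal A_0\subset\mathcal A\subset\mathcal A_1$.

Put $E_a=e(a,r)+r$. Bounded overlap gives $|\mathcal A_1|\le Cr^{-k}$. The lattice splits into boundedly many $r$-separated sets, so Theorem 5.1 gives
$$\sum_{a\in\mathcal A_1}r^kE_a\le Cr^{1-\eta}.\tag{C.2}$$

The balls $B(a,r/16)$ with $a\in\mathcal A_0$ cover $\mathcal M_\Theta$ up to measure $Cr^2$. Indeed, an uncovered point has $\mu(B(p,r/16))<c_1r^k$. By (A.3) it has $H^\sharp(p)\ge c/r$, and Lemma 2.1 applies.

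Call $(\sigma,h)$ *heavy at $a$* if $\mu(B(a,r/8)\cap\{d_\sigma\le h\})\ge c_1r^k$. By (C.1), heavy pairs are populated, and populated pairs have measure at least $c_2r^k$.

Let $F\ge0$ be $K$-Lipschitz and vanish at the samples. Put
$$\Phi_a(F)=\sup_{(\sigma,h)\text{ heavy at }a}r^{-k-1}\int_{\sigma\cap B(a,r/8)}(F-Kh)_+ .$$
For $a\in\mathcal A_0$, the ball $B(a,r/8)$ contains a sample, so $F\le Kr$ on it. Rescale Lemma A.6 and integrate it over $t\in[r,K]$. This gives
$$\int_{B(a,r/16)}F\le Cr^{k+1}\log(1/r)\,\big(E_a+\Phi_a(F)\big).\tag{C.3}$$
Since $F\le C$ on $\mathcal M$, the uncovered part of $\mathcal M_\Theta$ contributes at most $Cr^2$. It remains to bound $\Phi_a$ in each case. We absorb logarithms by changing $\eta$.

### C.2. Proof of Theorem 3.1

Let $F=\operatorname{dist}(\cdot,\widehat{\mathcal M})$. Hats denote quantities belonging to $\widehat{\mathcal M}$.

In case (a), take $\Theta$ with $\mathcal M_\Theta=\mathcal M$, and call every sample *good*. Discard $a\in\mathcal A_0$ if $\int_{B(a,r)}|\hat H|^2d\hat\mu>\omega_2/4$. At most $C$ points are discarded.

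In case (b), fix $K_0$ and call $X_i$ *good* if $\hat H^\sharp(X_i)\le K_0$. Discard $a\in\mathcal A_0$ if $B(a,r/8)$ contains more than $n_1/2$ samples that are not good. By the WeCURE bound, at most $CK_0^{-2}r^{-k}$ points are discarded, with $C$ independent of $K_0$ and $\Theta$.

In both cases, Lemma 2.1 puts the good samples in $\widehat{\mathcal M}_{\hat\Theta}$ for a fixed $\hat\Theta$. Every remaining $a$ is within $r/8$ of a good sample. So Theorem 5.1 applies to $\widehat{\mathcal M}$, with some number $\hat N$ of planes. With $\hat E_a=\hat e(a,r)+r$, the sum over the remaining points satisfies
$$\sum_ar^k\hat E_a\le Cr^{1-\eta}.$$
Choose a family $\hat S_a$ for which the rescaled hypothesis (H) holds with $\hat E_a$.

Good samples in $B(a,r/8)$ satisfy the rescaled hypotheses of Lemma A.7. In case (b) this is because $\hat I_{r/8}|\hat H|\le\hat\Theta K_0r$. Put $h_a=C\hat E_a^{1/(k-1)}\log^2(1/r)$. Each such sample is then within $rh_a$ of a plane $\hat\pi\in\hat S_a$ with
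$$\hat\mu\big(B(a,r/4)\cap\{d_{\hat\pi}\le rh_a\}\big)\ge cr^k.\tag{C.4}$$

Let $(\sigma,h)$ be heavy at $a$. Its slab contains at least $n_1/2$ good samples in $B(a,r/8)$, and one plane $\hat\pi$ serves a fraction $1/\hat N$ of them. By (C.1), the two slabs share $\mu$-measure at least $cr^k$ in this ball. Lemma A.4, applied to $\mathcal M$, gives
$$d_\sigma\le d_{\hat\pi}+C(h+rh_a+rE_a)\quad\text{on }B(a,r).$$
By (C.4), Lemma A.5 now applies to $\widehat{\mathcal M}$ and $\sigma$, with thickness $C(h+rh_a+rE_a)$. For a large constant $K$ it yields
$$\Phi_a(F)\le C\big(h_a+E_a+\hat E_a\log(1/r)\big).$$

Sum (C.3) over the remaining points, using (C.2) and Hölder's inequality. The integral of $F$ over their balls $B(a,r/16)$ is at most $Cn^{-1/(k-1)+\eta}$, for any $\eta>0$.

In case (a), the rest of $\mathcal M$ has measure at most $Cr^2$, which finishes the proof. In case (b), it has measure at most $C\Theta^{-2/k}+C\Theta K_0^{-2}+o(1)$. Choose $\Theta$ and then $K_0$ large. Markov's inequality, applied to the integral bound with $\eta/2$, gives the claim. ∎

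### C.3. Upper Bounds in Theorems 3.3 and 4.1

*Algorithm 1.* Counting samples gives $|\mathcal A|\le Cr^{-k}$ for every data set, so $\Sigma$ is $A$-small. Let $F=\operatorname{dist}(\cdot,\Sigma)$. For $a\in\mathcal A_0$, let $\mathcal L_a$ be the minimum in Step 1 of the algorithm. Comparison with fixed admissible families gives $\mathbb E\mathcal L_a\le\Lambda nr^{k+1}E_a$.

Put $h'=2\mathcal L_a/n_1$. At most $n_1/2$ samples in $B(a,r)$ are farther than $h'$ from $S_a$. By (C.1), the part of the ball at distance more than $h'$ from $S_a$ has measure at most $c_1r^k/2$. So every heavy slab $(\sigma,h)$ shares measure $c_1r^k/(2N)$ with the $h'$-slab of a plane of $S_a$.

By Lemma A.4, each point of $\sigma\cap B(a,r/8)$ is within $C(h+h'+rE_a)$ of that plane. The same bound holds for $F$. If it is below $r/2$, the nearest point of the plane belongs to $\Sigma$, and otherwise we use $F\le r/4$. Thus $\Phi_a(F)\le C(h'/r+E_a)$ for large $K$. Take expectations in (C.3) and use (C.2). ∎

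*Algorithm 2.* Put $F_v(z)=|v(z')-z''|$, which is $(1+\Lambda)$-Lipschitz. Since $F_u$ vanishes on $\mathcal M$, we have $F_u\le(1+\Lambda)\operatorname{dist}(\cdot,\mathcal M)$. Lemma A.5 applies to every populated pair, with $c=c_2$. So, for large $K$,
$$\sum_{a\in\mathcal A_0}r^{k+1}\Phi_a(F_{\hat u})\le J(\hat u)\le J(u)\le C\log(1/r)\sum_{a\in\mathcal A_1}r^{k+1}E_a .$$
Conclude by (C.2) and (C.3). ∎

### C.4. Lower Bounds in Theorems 3.3 and 4.1

Let $\mathcal M_0\subset\mathbb R^{k+1}\subset\mathbb R^d$ be a smooth convex hypersurface containing $Q=[0,1]^k\times\{0\}$ in the interior of a flat face. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

Divide $Q$ into between $2n$ and $Cn$ cubes of side $h\asymp n^{-1/k}$. Over each cube, displace $\mathcal M_0$ in the direction $\mathbf e_d$ by a rescaled smooth bump that is constant on the middle half. Choose the heights independently and uniformly in $[0,h^2]$. Let $\rho\mu$ be the image of the uniform law on $\mathcal M_0$. These manifolds are embedded, have uniformly bounded second fundamental form, and satisfy $\mathcal M_\Theta=\mathcal M$. For large $\Lambda$ they belong to $\mathcal P(\Lambda)$, and to $\mathcal P'(\Lambda)$ when $k<d'<d$.

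At least half of the cubes contain no sample, and their heights remain uniform given the data. With probability at least $c$, a new point falls over the middle of such a cube. It is then uniformly distributed on a union of boxes of height $h^2$ in a fixed $(k+1)$-plane. So its last coordinate cannot be predicted with mean error below $ch^2$. Moreover, the $t$-neighborhood of an $A$-small set has volume at most $CAt$ in that plane. Taking $t$ to be a small multiple of $h^2$ bounds the mean distance below by $ch^2$.

For $\lambda=0$, divide the unit cube of $\mathbb R^d$ into between $2n$ and $Cn$ cells of side $h\asymp n^{-1/d}$. In each cell place a $k$-sphere of radius $n^{-1/k}$, with center chosen independently and uniformly in the middle half. Sample uniformly. The volume is of order one, and $\mathcal M_\Theta=\mathcal M$ for a fixed $\Theta$.

Given the data, a new point lies in an unsampled cell with probability at least $1/2$, and then has bounded density in $\mathbb R^d$. For $t\ge n^{-1/k}$, the $t$-neighborhood of an $A$-small set has volume at most $CAnt^d$. Taking $t$ to be a small multiple of $h$ gives the bound $cn^{-1/d}$.

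For missing coordinates, use cells in $\mathbb R^{d'}$ with centered spheres. Give each sphere an independent constant last coordinate, uniform in $[0,h]$, where $h\asymp n^{-1/d'}$. The result is a Lipschitz graph, and the mean error on each unsampled sphere is at least $h/4$. ∎

### C.5. Proof of Theorem 3.2

Take $\mathcal M=\mathcal M_0$ with the uniform law. Let $\mathcal M_1$ be obtained from $\mathcal M_0$ by a fixed smooth normal displacement that is positive exactly on the interior of $Q$. It contains all samples outside $Q$.

Put $\ell=n^{-1/k-\eta/2}$ and $g=\ell^{k/(k-1)}\ll\ell$. The probability that some sample has $m$ others within distance $3\ell$ is at most $n(Cn\ell^k)^m$. This tends to zero for a fixed $m=m(\eta)$. Outside this event, greedy coloring divides the samples in $Q$ into $m$ classes, each $3\ell$-separated.

The catenoid of waist radius $g$ is the minimal hypersurface with heights $\pm g\,\phi(s/g)$ at distance $s\geq g$ from its axis, where
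$$\phi(s)=\int_1^s(t^{2k-2}-1)^{-1/2}\,dt=b-O(s^{2-k}).$$
Here $b<\infty$ because $k\ge3$.

For each class, take the two translates $\mathcal M_0\pm bg\,\mathbf e_{k+1}$. At each sample of the class, join their flat faces by a vertical catenoid whose waist passes through the sample. Interpolate to the heights $\pm bg$ with a cutoff on $\ell/2<s<\ell$. The modified regions are disjoint, and the mean curvature on the interpolation annuli is $O(g^{k-1}\ell^{-k})=O(1)$.

Let $\widehat{\mathcal M}$ be the union of $\mathcal M_1$ and these $m$ immersed manifolds. It contains all samples, has volume at most $Cm$, and has bounded mean curvature. Its WeCURE energy is therefore bounded in terms of $\eta$.

Every point of the middle half of $Q$ at distance more than $2\ell$ from the samples is at distance $bg$ from $\widehat{\mathcal M}$. These points have measure at least $c-Cn\ell^k\ge c/2$. Finally, $bg\ge n^{-1/(k-1)-\eta}$ for large $n$. ∎
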